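# Heavy-tailed kernelized bandits without robust estimators via exploration distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized bandits in which the noise has only a finite $p$-th moment, $p\in(1,2]$. For $p<2$, known algorithms reach the optimal $T^{1/p}$ growth of worst-case regret by replacing least squares with a robust estimator. We show that the estimator can be left alone. GP-UCB with the ordinary posterior has expected regret $\tilde O(\gamma_TT^{1/p})$ once its confidence multiplier is drawn from a Pareto distribution of index two. Conversely, a nonnegative i.i.d. multiplier attains this rate only if it has that Pareto tail, up to logarithms, on an explicit range. The index is two for every $p$. Nondecreasing schedules and light-tailed multipliers incur $\tilde\Omega(T^{p/(2p-1)})$ regret however they are scaled. We also determine the worst-case regret of every nonnegative i.i.d. exploration distribution under finite variance, and attain the optimal trade-off when the tails are unknown.

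## 1 Introduction

In a kernelized bandit problem, a learner pulls arms $X_1,\dots,X_T$ from a compact set $\mathcal X$. It observes noisy values of an unknown function $f^*$ in a reproducing kernel Hilbert space (RKHS). Its regret is the reward lost relative to the best arm. The standard method, GP-UCB [2,3], maximizes a least-squares estimate plus a multiple of the posterior width.

Hu, He and Sutherland [1] draw this multiplier from an *exploration distribution* and call the resulting family Generic-GP. They suggest that the random multiplier can do part of the work of a concentration inequality, and their experiments favor randomization. Their bounds, however, never improve on the rate of a constant multiplier. Two questions remain. Can randomization replace concentration? Which exploration distribution should one use?

Heavy-tailed noise is the natural test of both questions. If only a $p$-th moment exists, one outlier can make least squares underestimate the best arm for the rest of the run. Since the work of Bubeck, Cesa-Bianchi and Lugosi [4], the remedy has been to change the estimator. We show that it suffices to change the exploration distribution, and that essentially one distribution works.

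**Preview of exploration distributions.** Let $N(z)$ be the expected number of rounds in which the multiplier is at least $z$. At unit scale, regret is governed by
$$A=\sup_{z>0}\min\{N(z),\,z\sqrt{N(z)}\},\qquad B=\inf_{z\ge T^{1/p-1/2}}\{z\sqrt{N(z)}+z^2\}.$$
Here $A$ is the most that the algorithm spends on a bad arm, and $B$ is the smallest outlier from which it cannot recover.

**Preview of Theorems 1–3.** For nonnegative i.i.d. multipliers, up to logarithms and powers of the information gain $\gamma_T$,
$$A+T^{1/p}+TB^{1-p}\ \lesssim\ \text{worst-case regret}\ \lesssim\ A+T^{1/p}+T^{2/p}/B .$$
The two sides agree for $p=2$. For every $p$, they show that the rate $T^{1/p}$ is attained exactly when $z\sqrt{N(z)}\approx T^{1/p}$ at all relevant levels.

**Preview of concrete algorithms.**

1. **Simple-Pareto** has regret $\tilde O(\gamma_TT^{1/p})$ for every kernel. With $k$ independent arms it attains the minimax rate $\tilde O(k^{1-1/p}T^{1/p})$.
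2. **Decaying-Pareto** needs neither $p$, nor the noise scale, nor the norm of $f^*$. No algorithm has a better trade-off in $T$ across values of $p$.
3. **Simple-UCB** and the light-tailed algorithms of [1] are polynomially worse at every scaling.

## 2 Preliminaries

**Bandit learning.** In round $t$ the learner draws a real weight $w_t$, pulls $X_t\in\mathcal X$, and observes $Y_t=f^*(X_t)+\varepsilon_t$. Let $\mathcal F_t$ be generated by $(w_i,X_i,Y_i)_{i\le t}$. We assume only that, for some $p\in(1,2]$ and $R>0$,
$$\mathbb E[\varepsilon_t\mid\mathcal F_{t-1},w_t,X_t]=0,\qquad \mathbb E[|\varepsilon_t|^p\mid\mathcal F_{t-1},w_t,X_t]\le R^p.\tag{1}$$
The noise law may be asymmetric, and may depend on the arm and the past. For a maximizer $x_*$ of $f^*$, the regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}(f^*(x_*)-f^*(X_t))$.

**RKHS.** The kernel $K$ is continuous with $K(x,x)\le1$, and $\|f^*\|\le D$. Write $\phi(x)=K(\cdot,x)$. For a regularizer $\rho\ge1$, put
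$$\overline V_t=\rho I+\sum_{i\le t}\phi(X_i)\phi(X_i)^\top,\quad \hat f_t=\overline V_t^{-1}\sum_{i\le t}Y_i\phi(X_i),\quad \sigma_t(x)=\|\overline V_t^{-1/2}\phi(x)\|.$$
Thus $\hat f_t$ and $\sqrt\rho\,\sigma_t$ are the usual Gaussian process posterior mean and standard deviation.

**RKHS complexity.** Let $\gamma_T=\sup_{X_1,\dots,X_T}\frac12\log\det(\overline V_T/\rho)$. We write
$$L=\log(eT),\qquad \Gamma=\max\{4\gamma_T,L\},\qquad \kappa_n=\big(\rho D^2+\Gamma R^2n^{2/p-1}\big)^{1/2},\qquad\kappa=\kappa_T.$$
The elliptical potential lemma [5,6] gives, on every trajectory,
$$\sum_{t\le T}\sigma_{t-1}^2(X_t)\le\Gamma.\tag{2}$$

## 3 Related Work

Random confidence multipliers appear in [7,8,9] and in [1], all with light-tailed noise. Ben Yahmed et al. [10] show that LinUCB can do without valid confidence sets when the arm set is curved and the noise is sub-Gaussian.

For heavy tails with $k$ arms, the minimax rate is $k^{1-1/p}T^{1/p}$ up to logarithms [4]. Robust UCB methods achieve $\tilde O(dT^{1/p})$ in dimension $d$ [11,12]. For kernels, Chowdhury and Gopalan [13] achieve $\tilde O(\gamma_TT^{1/p})$ by truncating in an approximate feature space. The robust elimination method of Tajdini, Scarlett and Jamieson [14] achieves $\tilde O(d^{3/2-1/p}T^{1/p})$ and extends to kernels. Its dependence on the dimension is better than ours. Lee et al. [15] combine random perturbations with a robust estimator. With sample means, Vakili, Liu and Zhao [16] obtain $O(T^{1/p})$ regret on each fixed instance, but their constant depends on the gaps.

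Three earlier ideas are close to ours.

- Inverse-gap weighting [17,18] bounds regret by squared estimation error, so one would expect it to tolerate finite variance. For $p<2$, however, the squared error of least squares can have infinite mean.
- Simchi-Levi, Zheng and Zhu [19] use a bonus of order $\sqrt T/n$ after $n$ pulls to obtain light-tailed regret under sub-Gaussian noise. Our weights distribute exploration across gaps in a similar way.
- Perturbations with tail index two are optimal for follow-the-perturbed-leader with bounded losses [20].

Unknown tails have been studied for finitely many arms [21,22]. In particular, the rate $T^{(3-p)/2}$ appears in [21], for an algorithm that skips large observations. The two-point argument in our Lemma 4 follows [4,23].

## 4 Generic-GP Under Heavy-Tailed Noise

Section 4.1 defines the quantities that control regret, and Section 4.2 recalls the algorithm. Section 4.3 gives the general bounds, which Section 4.4 applies.

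**Notation.** $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $L$. A $\mathrm{Par}(\alpha)$ variable $\xi$ satisfies $\mathbb P(\xi\ge z)=z^{-\alpha}$ for $z\ge1$. Asymptotic lower bounds hold for all sufficiently large $T$.

### 4.1 Exploration distributions

For a function $N:(0,\infty)\to[0,\infty)$ and a level $z_0>0$, define
$$A(N)=\sup_{z>0}\min\{DN(z),\,z\sqrt{N(z)}\},\qquad B_{z_0}(N)=\inf_{z\ge z_0}\{z\sqrt{N(z)}+z^2/D\}.$$

**Remarks.** An arm with $n$ pulls and apparent gap $\Delta$ is pulled again when $w_t\gtrsim\Delta\sqrt n$. So the weights above $z$ give about $N(z)$ pulls to an arm whose apparent gap is $z/\sqrt{N(z)}$. If the gap is real, these pulls cost $z\sqrt{N(z)}$. If the gap is caused by an outlier, the same pulls offset an outlier of size $z\sqrt{N(z)}$. We pay for the largest value of this quantity and are protected by the smallest. It should therefore be constant, which means $N(z)\propto z^{-2}$.

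### 4.2 Generic-GP algorithm

> **Algorithm 1 (Generic-GP [1]).** For $t=1,\dots,T$:
> 1. Draw $w_t$ from a distribution $P_{w,t}$ determined by $\mathcal F_{t-1}$.
> 2. Pull $X_t\in\arg\max_{x\in\mathcal X}\ \hat f_{t-1}(x)+w_t\sigma_{t-1}(x)$.
> 3. Observe $Y_t$ and update $\hat f_t$ and $\sigma_t$.

**Remarks.** Ties are broken by any measurable rule. We absorb the log-determinant factor of [1] into $w_t$. No observation is clipped, reweighted or discarded.

Our lower bounds use the following *test problem*:
$$\mathcal X=\{0,1\},\quad K(x,x')=xx',\quad f^*(x)=\theta x,\quad R=D=\rho=1.$$
Let $\mathcal R^*(T)$ be the supremum of the regret over $|\theta|\le1$ and over noise satisfying (1).

We do not rely on Theorem 2 of [1], which needs a further hypothesis even for Gaussian noise. On the test problem with $\theta=1$ and $\mathcal N(0,1)$ noise, their Simple-UCB first pulls arm 1. That arm's index then becomes $Y_1/2+(1+\sqrt{3\log2})/\sqrt2$. If $Y_1<-4$, the algorithm pulls arm 0 forever, so its expected regret is linear.

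### 4.3 Regret bounds for Generic-GP algorithm

**Theorem 1.** *Let $w_t\ge0$. Suppose that deterministic functions $N_-,N_+$ satisfy, for all $z>0$ and $t\le T$,*
$$T\,\mathbb P(w_t\ge z\mid\mathcal F_{t-1})\ge N_-(z),\qquad \sum_{i\le T}\mathbb P(w_i\ge z)\le N_+(z).$$
*Then, with a universal constant,*
$$\mathcal R(T)=O\left(\sqrt\Gamma\left[A(N_+)\sqrt L+\kappa\sqrt T+\frac{\kappa^2T}{B_\kappa(N_-)}\right]\right).$$

*Proof sketch; the full proof is in Appendix B.* In the analysis only, we split the noise into a bounded part and a remainder. The bounded part has a controlled second moment. The remainder from round $i$ changes every later estimate of $f^*(x_*)$ by at most its size times $\sigma_{i-1}(x_*)\sigma_{i-1}(X_i)$.

Let $H$ be the sum of these effects, and let $U=\sum_t\sigma_{t-1}^2(x_*)$. Then $\mathbb EH$ is at most a multiple of $\sqrt{\mathbb EU}$. In the other direction, a weight well above the current error selects an arm at least half as uncertain as $x_*$. With (2) and the quadratic tail, this bounds $U$ by an affine function of $H$. The two inequalities together bound both quantities, using only a first moment of the remainder. ∎

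The next result shows that both $A$ and $B$ are needed.

**Theorem 2.** *Let the weights have any sign. Suppose that on every trajectory of the test problem, for all $z>0$,*
$$N_-(z)\le\sum_{t\le T}\mathbb P(w_t\ge z\mid\mathcal F_{t-1})\le N_+(z).$$
*Put $z_T=T^{1/p-1/2}$. Then*
$$\mathcal R^*(T)=\Omega\big(A(N_-)+T^{1/p}+T\,B_{z_T}(N_+)^{1-p}\big).$$

Together these bounds identify the optimal exploration distributions.

**Theorem 3.** *Let $R=D=\rho=1$. Let the weights be i.i.d. and nonnegative, with a law that may depend on $T$. Put $N(z)=T\,\mathbb P(w_1\ge z)$, $A=A(N)$ and $B=B_{z_T}(N)$.*

*(a) For $p=2$, we have $\mathcal R^*(T)=\tilde\Theta(A+\sqrt T+T/B)$.*

*(b) For each $p\in(1,2]$, we have $\mathcal R^*(T)=\tilde O(T^{1/p})$ if and only if, for some $\ell\ge1$ polylogarithmic in $T$,*
$$\frac1\ell\cdot\frac{T^{2/p-1}}{z^2}\le\mathbb P(w_1\ge z)\le\ell\cdot\frac{T^{2/p-1}}{z^2}\qquad\text{for all }\ T^{\frac1p-\frac12}\le z\le T^{\frac1{2p}}/\ell.\tag{3}$$

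*Both upper bounds hold for every kernel with polylogarithmic $\gamma_T$.*

*Proof.* The test problem has $\gamma_T\le L$. For any kernel with polylogarithmic $\gamma_T$ we have $z_T\le\kappa=\tilde O(z_T)$, so Theorem 1 gives $\tilde O(A+T^{1/p}+T^{2/p}/B)$. With Theorem 2 this proves (a). It also shows that the rate in (b) holds exactly when $A=\tilde O(T^{1/p})$ and $B=\tilde\Omega(T^{1/p})$.

These two conditions imply (3). Indeed, $N(z)\le\max\{A,A^2/z^2\}$ for all $z$, and $N(z)\ge B^2/(4z^2)$ for $z_T\le z\le\sqrt{B/2}$.

Conversely, assume (3). Inside its range, $z\sqrt{N(z)}=\tilde\Theta(T^{1/p})$. Below the range, $z\sqrt{N(z)}\le T^{1/p}$. Above it, $N(z)\le\ell^3T^{1/p}$ and $z^2\ge T^{1/p}/\ell^2$. These facts give both conditions. ∎

For example, take $p=2$ and $w_t=W\xi_t$ with $\xi_t\sim\mathrm{Par}(\alpha)$. Then
$$\inf_{W>0}\mathcal R^*(T)=\tilde\Theta\Big(T^{\max\left\{\frac4{6+\alpha},\ \frac{2\alpha}{3\alpha+2}\right\}}\Big).$$
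To see this, take $W=T^{(\alpha-2)/(6\alpha+4)}$ if $\alpha\ge2$, and $W^\alpha=T^{(\alpha-2)/(6+\alpha)}$ if $\alpha\le2$. Both $A$ and $T/B$ then have the displayed order. Since $A$ and $B$ are nondecreasing in $W$, no other scale is better. The exponent is $1/2$ only at $\alpha=2$. It tends to $2/3$ at both ends, which correspond to $\epsilon$-greedy and to UCB.

### 4.4 Concrete GP algorithms

**Light-tailed weights.** The following result covers GP-UCB with any nondecreasing schedule. It also covers the four algorithms of [1] with a fixed base distribution, whatever noise and norm parameters they are given.

**Theorem 4.** *Let $w_t=c_t\xi_t$, where the $\xi_t$ are drawn independently from a fixed law with sub-Gaussian tails and $\mathbb P(\xi_t>0)>0$. Let $c_t$ be $\mathcal F_{t-1}$-measurable with $b_t\le c_t\le Lb_t$, for a deterministic nondecreasing sequence $b_t>0$ that may depend on $T$ and $p$. Then $\mathcal R^*(T)=\tilde\Omega(T^{p/(2p-1)})$.*

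*Proof.* Put $n=\lceil T/2\rceil$ and $\omega=T^{1/(4p-2)}\ge z_T$.

If $b_n\ge\omega$, each round from $n$ on has a weight of order at least $\omega$ with constant probability. Theorem 2 gives $\Omega(\omega\sqrt T)$.

Otherwise take $z=C\omega L^{3/2}$ with $C$ a large constant. Over the first $n$ rounds we may take $N_+(z)=1$. Theorem 2 at horizon $n$ gives $\Omega(Tz^{2-2p})$. Both bounds have the claimed order. ∎

**Simple-Pareto.** Draw $w_t=W\xi_t$ with independent $\xi_t\sim\mathrm{Par}(2)$. Equivalently, divide $W$ by the square root of a uniform random number.

**Theorem 5.** *With $W=\kappa$, for every kernel, Simple-Pareto satisfies*
$$\mathcal R(T)=O\Big(\sqrt L\,\big(R\,\Gamma\,T^{1/p}+D\sqrt{\rho\Gamma T}\big)\Big).$$

*Proof.* Here $N(z)=T\min\{1,\kappa^2/z^2\}$, so $A(N)\le\kappa\sqrt T\le B_\kappa(N)$. Apply Theorem 1. ∎

For the linear kernel with finite variance this is $\tilde O(d\sqrt T)$, which is minimax optimal up to logarithms [24, Theorem 24.2].

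Under the Matérn-$\nu$ scaling $\gamma_T=\tilde O((T/\rho)^{d/(2\nu+d)})$, we can balance the two terms over $\rho$, as in [6]. This gives regret
$$\tilde O\Big(T^{\,1-\frac{p-1}{p}\cdot\frac{\nu}{\nu+d}}\Big).$$
The bound is sublinear for every $p,\nu,d$, and is polynomially smaller than the bound of [13].

For independent arms, the dependence on the number of arms is optimal for every $p$.

**Theorem 6.** *Let $\mathcal X$ have $k\le T$ points, with $K(x,x')=\mathbf 1\{x=x'\}$ and $\rho=1$. In place of the norm bound, assume only $\max_x|f^*(x)|\le D$. Simple-Pareto with $W=D+R(T/k)^{1/p-1/2}$ satisfies*
$$\mathcal R(T)=O\Big(L^{3/2}\big(Rk^{1-1/p}T^{1/p}+D\sqrt{kT}\big)\Big).$$

This matches the lower bound $\Omega(k^{1-1/p}T^{1/p})$ of [4] up to logarithms. Here each estimate is just an arm's total reward divided by one plus its number of pulls.

**Decaying-Pareto.** Fix a budget $b>0$ and draw $w_t=b\sqrt{\Gamma/t}\,\xi_t$ with independent $\xi_t\sim\mathrm{Par}(2)$. This rule uses none of $p$, $R$ and $D$.

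**Theorem 7.** *Simultaneously for all $p,R,D$, Decaying-Pareto satisfies*
$$\mathcal R(T)=O\Big(\Gamma L\big(b+TR^pb^{1-p}\big)+T\rho D^2/b\Big).$$

Suppose $\gamma_T$ is polylogarithmic and $R=D=\rho=1$. For $b\ge\sqrt T$, the regret is then $\tilde O(b)$ under finite variance and $\tilde O(b+Tb^{1-p})$ for every $p$. In particular, $b=\sqrt T$ gives $\tilde O(T^{(3-p)/2})$ for all $p$ at once. Lemma 4 in Appendix C shows that no algorithm, with any estimator, improves this trade-off by more than logarithms.

**Changing arm sets.** The proof of Theorem 1 uses the fact that the best arm stays fixed. For $p<2$ this is essential. Suppose round $t$ offers a nonempty compact set $\mathcal X_t\subseteq\mathcal X$ determined by $\mathcal F_{t-1}$, and regret is measured against the best arm of $\mathcal X_t$.

**Theorem 8.** *Let $R=D=\rho=1$ and $\zeta=(4-p)/(2+p)$. If $\gamma_T$ is polylogarithmic, Simple-Pareto with $W=T^{\zeta-1/2}$ has regret $\tilde O(T^\zeta)$ for changing arm sets. Conversely, for any exploration distributions fixed in advance, some one-dimensional linear instance with changing arm sets has regret $\Omega(T^\zeta)$.*

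We have $\zeta=1/2$ for $p=2$, and $\zeta>1/p$ for $1<p<2$.

## 5 Conclusion and Future Work

A random multiplier can replace concentration. It gives the ordinary Gaussian process posterior the optimal dependence on $T$ under heavy-tailed noise. Among nonnegative i.i.d. multipliers, this happens precisely for the Pareto tail (3).

Our guarantees are in expectation, and they do not replace the high-probability or logarithmic gap-dependent bounds of robust methods. Theorem 2 constrains how often large weights occur. It does not exclude non-monotone deterministic schedules, or weights that react to outliers. Finally, we have not determined whether the factor $\gamma_T$ in Theorem 5 is necessary for Generic-GP when $p<2$.

## References

[1] B. Hu, Z. He, D. J. Sutherland. Efficient kernelized bandit algorithms via exploration distributions. arXiv:2506.10091, 2025.

[2] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

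[3] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[4] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.

[5] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[6] J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.

[7] S. Vaswani, A. Mehrabian, A. Durand, B. Kveton. Old dog learns new tricks: randomized UCB for bandit problems. AISTATS, 2020.

[8] J. Berk, S. Gupta, S. Rana, S. Venkatesh. Randomised Gaussian process upper confidence bound for Bayesian optimisation. IJCAI, 2020.

[9] S. Takeno, Y. Inatsu, M. Karasuyama. Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds. ICML, 2023.

[10] A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

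[11] H. Shao, X. Yu, I. King, M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.

[12] J. Huang, H. Zhong, L. Wang, L. F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation. NeurIPS, 2023.

[13] S. R. Chowdhury, A. Gopalan. Bayesian optimization under heavy-tailed payoffs. NeurIPS, 2019.

[14] A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. NeurIPS, 2025.

[15] K. Lee, H. Yang, S. Lim, S. Oh. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. NeurIPS, 2020.

[16] S. Vakili, K. Liu, Q. Zhao. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. IEEE J. Sel. Top. Signal Process., 2013.

[17] D. J. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

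[18] D. J. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[19] D. Simchi-Levi, Z. Zheng, F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS, 2022.

[20] J. Honda, S. Ito, T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.

[21] J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. ICML, 2022.

[22] G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

[23] H. Hadiji, G. Stoltz. Adaptation to the range in K-armed bandits. JMLR, 2023.

[24] T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

[25] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist., 1982.

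---

Appendix A collects the shared estimates. Appendices B–F prove Theorems 1, 2, 6, 7 and 8, in that order.

## A Useful facts and lemmas

In this appendix $w_t\ge0$. Write
$$s_t=\sigma_{t-1}(X_t),\quad u_t=\sigma_{t-1}(x_*),\quad m_t^2=\mathbb E[s_t^2\mid\mathcal F_{t-1}],\quad \beta_t=\|\overline V_{t-1}^{1/2}(\hat f_{t-1}-f^*)\|.$$
Let $r_t=f^*(x_*)-f^*(X_t)\in[0,2D]$. We have $s_t,u_t\le1$ and $|\hat f_{t-1}-f^*|\le\beta_t\sigma_{t-1}$ pointwise. The choice of $X_t$ therefore gives
$$0\le r_t\le(w_t+\beta_t)s_t-(w_t-\beta_t)u_t.$$
This has two consequences. First,
$$r_t\le\min\{2D,w_ts_t\}+\beta_ts_t+\beta_tu_t.\tag{4}$$
Second, $s_t\ge u_t/2$ whenever $w_t>0$ and $w_t\ge3\beta_t$. So for every positive $\mathcal F_{t-1}$-measurable $z\ge3\beta_t$,
$$u_t\sqrt{\mathbb P(w_t\ge z\mid\mathcal F_{t-1})}\le2m_t.\tag{5}$$

For a level $\eta>0$, let $\varepsilon_t'$ be $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le\eta\}$ minus its conditional mean, and let $\varepsilon_t''=\varepsilon_t-\varepsilon_t'$. With conditioning as in (1),
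$$\mathbb E[\varepsilon_t'^2\mid\cdot]\le v:=R^p\eta^{2-p},\qquad \mathbb E[|\varepsilon_t''|\mid\cdot]\le\psi:=2R^p\eta^{1-p}.$$
Define
$$Z_t=\sum_{i<t}\varepsilon_i'\phi(X_i)-\rho f^*,\qquad a_t=\|\overline V_{t-1}^{-1/2}Z_t\|,\qquad y_t=\langle\phi(X_t),\overline V_{t-1}^{-1}Z_t\rangle .$$
Since $\hat f_{t-1}-f^*=\overline V_{t-1}^{-1}(Z_t+\sum_{i<t}\varepsilon_i''\phi(X_i))$ and widths decrease over time,
$$\beta_t\le a_t+\sum_{i<t}s_i|\varepsilon_i''|.\tag{6}$$

**Lemma 1.** *Let $n\le T$ and $S=\rho\|f^*\|^2+v\Gamma$. Then*
$$\mathbb E\max_{t\le n}a_t^2\le5S,\qquad \mathbb E\sum_{t\le n}y_t^2\le2S.$$
*For $\eta=Rn^{1/p}$ we have $S\le\kappa_n^2$ and $\psi\sqrt{n\Gamma}\le2\kappa_n$. Consequently, $\mathbb E\max_{t\le n}\beta_t\le5\kappa_n$.*

*Proof.* The Sherman–Morrison formula gives the classical recursion [25]
$$a_{t+1}^2=a_t^2+\frac{2\varepsilon_t'y_t-y_t^2+s_t^2\varepsilon_t'^2}{1+s_t^2},\qquad a_1^2=\rho\|f^*\|^2.$$
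Summing, taking expectations and using (2) gives $\mathbb E\sum_ty_t^2/(1+s_t^2)\le S$. This proves the bound on $y_t$.

It also shows that the martingale with increments $2\varepsilon_t'y_t/(1+s_t^2)$ has second moment at most $4vS$. By Doob's inequality, its expected maximum is at most $4\sqrt{vS}\le4S$. The other positive terms contribute at most $S$, which proves the bound on $a_t$.

The remaining claims follow by substituting $\eta$ and using $\sum_{i\le n}s_i\le\sqrt{n\Gamma}$ in (6). ∎

**Lemma 2.** $\mathbb P\big(\sum_{t\le T}m_t^2>4\Gamma\big)\le1/T$.

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(m_i^2/2-s_i^2)$ is a supermartingale. By (2), $\mathbb E\exp(\frac12\sum_tm_t^2)\le e^\Gamma$. Markov's inequality gives the bound $e^{-\Gamma}\le1/T$. ∎

**Lemma 3.** *If $\sum_{t\le n}\mathbb P(w_t\ge z)\le N(z)$ for all $z>0$, then*
$$\mathbb E\sum_{t\le n}\min\{2D,w_ts_t\}\le3\max\{A(N),D\}\sqrt{\Gamma\log(en)}.$$

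*Proof.* Put $A=\max\{A(N),D\}$ and $z_1=\sqrt{AD}$. For $z\le z_1$ we have $N(z)\le\max\{A/D,A^2/z^2\}=A^2/z^2$. Hence the rounds with $w_t\ge z_1$ contribute at most $2DN(z_1)\le2A$. Also,
$$\mathbb E\sum_{t\le n}\min\{w_t,z_1\}^2\le\int_0^{z_1}2z\min\{n,A^2/z^2\}\,dz\le A^2\log(en).$$
By Cauchy–Schwarz and (2), the other rounds contribute at most $A\sqrt{\Gamma\log(en)}$. ∎

These lemmas remain true for any $\Gamma\ge L$ that satisfies (2).

## B Proof of Theorem 1

Take $\eta=RT^{1/p}$ and $B=B_\kappa(N_-)$. Define
$$z_t=3\beta_t+\kappa,\qquad c_t=3a_t+\kappa,\qquad H_t=\sum_{i<t}u_is_i|\varepsilon_i''|.$$
Because $x_*$ is fixed, $u_t\le u_i$ for $i<t$. Multiplying (6) by $u_t$ therefore gives
$$\beta_tu_t\le a_tu_t+H_t,\qquad z_tu_t\le c_tu_t+3H_t.\tag{7}$$

Let $\tau$ be the first $t\le T$ at which
$$c_t^2>BD/8,\quad\text{or}\quad H_t>D,\quad\text{or}\quad\sum_{i\le t}m_i^2>4\Gamma,$$
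and let $\tau=T+1$ if there is none. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$. Put
$$H=H_\tau,\qquad U=\sum_{t<\tau}u_t^2,\qquad c=\max_{t\le T}c_t.$$
Lemma 1 gives $\mathbb Ec^2\le60\kappa^2$.

**Step 1: outliers have little effect while the best arm is well observed.** Conditioning on each round and using (2),
$$\mathbb EH\le\psi\,\mathbb E\sum_{t<\tau}u_ts_t\le\psi\sqrt{\Gamma\,\mathbb EU}\le2\kappa\sqrt{\mathbb EU/T}.\tag{8}$$

**Step 2: the best arm is well observed while outliers have little effect.** Fix $t<\tau$. Since $z_t\ge\kappa$, the definition of $B$ and (5) give
$$Bu_t\le z_t\sqrt{N_-(z_t)}\,u_t+z_t^2u_t/D\le2\sqrt T\,z_tm_t+z_t^2u_t/D.$$
If $z_t^2\le BD/2$, the last term is at most $Bu_t/2$. Otherwise $c_t\le z_t/2$, so (7) gives $z_tu_t\le6H_t\le6D$, and the last term is at most $6z_t$. In both cases,
$$Bu_t\le z_t\ell_t,\qquad\text{where }\ \ell_t=4\sqrt T\,m_t+6.$$
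By the definition of $\tau$, $\sum_{t<\tau}\ell_t^2\le\Lambda:=200T\Gamma$.

Multiplying by $u_t$ and using (7) gives $Bu_t^2\le(cu_t+3H)\ell_t$. Hence
$$u_t^2\le c^2\ell_t^2/B^2+6H\ell_t/B.$$
Summing over $t<\tau$ and taking expectations,
$$\mathbb EU\le60\kappa^2\Lambda/B^2+6\sqrt{T\Lambda}\;\mathbb EH/B.\tag{9}$$

**Step 3: combining the two bounds.** The number $Q=B\sqrt{\mathbb EU}/(\kappa\sqrt\Lambda)$ is finite because $U\le T$. Equations (8) and (9) give $Q^2\le60+12Q$, so $Q\le16$. Therefore
$$\sqrt{\mathbb EU}=O\big(\kappa\sqrt{T\Gamma}/B\big),\qquad \mathbb EH=O\big(\kappa^2\sqrt\Gamma/B\big).$$

**Step 4: summing the regret.** By (7), Lemma 1 and Cauchy–Schwarz,
$$\mathbb E\sum_{t<\tau}\beta_tu_t\le\sqrt5\,\kappa\sqrt{T\,\mathbb EU}+T\,\mathbb EH=O\big(\kappa^2T\sqrt\Gamma/B\big).$$
Lemma 1 also gives $\mathbb E\sum_t\beta_ts_t\le5\kappa\sqrt{T\Gamma}$. Lemma 3 bounds the remaining term of (4).

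By Markov's inequality and Lemma 2, the rounds from $\tau$ onward contribute at most
$$2DT\,\mathbb P(\tau\le T)\le2DT\left(\frac{480\kappa^2}{BD}+\frac{\mathbb EH}D+\frac1T\right)=O\big(\kappa^2T\sqrt\Gamma/B+D\big).$$
Adding these bounds and using $D\sqrt L\le\kappa\sqrt T$ proves the theorem. ∎

The same proof applies at any horizon $n\le T$, with $\kappa_n$ in place of $\kappa$ and the same $\Gamma$.

## C Proof of Theorem 2

In every instance below, arm 0 is noiseless. The successive rewards of arm 1 are i.i.d. and are drawn in advance, independently of the learner's randomness.

### C.1 A bound for all algorithms

**Lemma 4.** *Suppose an arbitrary algorithm has regret at most $b$, where $b\ge1$, on all noiseless instances of the test problem. Then, for every $p\in(1,2]$,*
$$\mathcal R^*(T)\ge Tb^{1-p}/192-b/2.$$

*Proof.* Put $\Delta=b^{1-p}/48$ and $n=\lceil2b/\Delta\rceil$. On the noiseless instance $\theta=-\Delta$, Markov's inequality shows that arm 1 is pulled fewer than $n$ times with probability at least $1/2$.

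Now let arm 1 pay $-\Delta+G\cdot\mathrm{Ber}(1/(2n))$, where $G=4n\Delta\le12b$. Its mean is $\Delta$. Its central $p$-th moment is at most $G^p/n=4\Delta G^{p-1}\le1$.

With probability at least $1/2$, its first $n$ rewards all equal $-\Delta$. Couple the learner's randomness in the two instances. With probability at least $1/4$, arm 1 is again pulled fewer than $n$ times. The regret is therefore at least $(\Delta T-2b)/4$. ∎

Taking $b=T^{1/p}/200$ shows that every algorithm has $\mathcal R^*(T)\ge T^{1/p}/400$ for large $T$.

### C.2 Over-exploration

Suppose arm 1 has been pulled $j$ times with total reward $S_j$. Algorithm 1 pulls it if $S_j+w_t\sqrt{j+1}>0$, and does not pull it if this quantity is negative. For a level $z$, let $J$ be the number of rounds with $w_t\ge z$.

Fix $z$ with $N=N_-(z)>0$. Take no noise and $\theta=-\Delta$, where $\Delta=\min\{1,z/\sqrt N\}$. While $j\le N$, every weight $w_t\ge z$ selects arm 1. So arm 1 is pulled at least $\min\{J,n\}$ times, where $n=\lfloor N\rfloor+1$.

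The supermartingale argument of Lemma 2 gives $\mathbb Ee^{-J/n}\le e^{-N/(2n)}$. Therefore
$$\mathbb E\min\{J,n\}\ge n\big(1-e^{-N/(2n)}\big)\ge N/4.$$
The regret is at least $\frac14\min\{N,z\sqrt N\}$. Taking the supremum over $z$ gives $A(N_-)/4$.

### C.3 Under-exploration

Fix $z\ge T^{1/p-1/2}\ge1$. Put
$$N=N_+(z),\qquad M=z\sqrt N+z^2,\qquad n=\lceil\max\{2N,z^2\}\rceil.$$
Then $z\sqrt n\le2M$. We show that $\mathcal R^*(T)=\Omega(TM^{1-p})$.

If $n>T/4$, then $M\ge T^{1/p}/4$, and the claim follows from Section C.1. So assume $n\le T/4$.

Take $\theta=z/\sqrt n\le1$ and $G=4z\sqrt n$. Let the noise be $\pm G$ with probability $q=G^{-p}/2$ each, and zero otherwise. This satisfies (1). Since $z\ge n^{1/p-1/2}$, we have $2q\le1/(4n)$.

Let $E$ be the event that exactly one of the first $2n$ noise values is nonzero, and that this value is negative and lies among the first $n$. Then
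$$\mathbb P(E)=nq(1-2q)^{2n-1}\ge nq/2.$$
On $E$, after the outlier and while $j\le2n$, we have $S_j\le-2z\sqrt n$. Another pull of arm 1 then requires
$$w_t\ge2z\sqrt{n/(2n+1)}\ge z.$$
Hence, on $E\cap\{J\le n\}$, arm 1 is pulled at most $2n$ times.

Conditioning on the pre-drawn rewards leaves the law of $w_t$ given the past equal to $P_{w,t}$. Thus $\mathbb E[J\mid E]\le N\le n/2$, and $\mathbb P(J\le n\mid E)\ge1/2$. The regret is at least
$$\theta\cdot\frac T2\cdot\frac{nq}4=\frac{TG^{1-p}}{64}\ge\frac{TM^{1-p}}{512}.$$
Taking the supremum over $z$ completes the proof. ∎

## D Proof of Theorem 6

An arm pulled $j$ times has squared width $1/(j+1)$, so (2) holds with $\Gamma=kL$. Take $\eta=R(T/k)^{1/p}$. Then $D^2+v\le W^2$ and $T\psi\le2W\sqrt{kT}$.

Put $e_t=\hat f_{t-1}-f^*$ and $h_t=|e_t(x_*)|$. As in (4),
$$r_t\le\min\{2D,w_ts_t\}+|e_t(X_t)|+h_t.$$
By Lemma 3, the first term contributes $O(WL\sqrt{kT})$.

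**Error at the pulled arms.** We have
$$e_t(X_t)=y_t+s_t^2\sum_{i<t:\,X_i=X_t}\varepsilon_i''.$$
The coefficients of each $\varepsilon_i''$ sum over $t$ to at most $L$. Lemma 1, with $\|f^*\|^2\le kD^2$, gives
$$\mathbb E\sum_t|e_t(X_t)|\le W\sqrt{2kTL}+T\psi L=O(WL\sqrt{kT}).\tag{10}$$

Let $g_t=(\max_x\hat f_{t-1}(x)-f^*(x_*))_+$, which is $\mathcal F_{t-1}$-measurable. The choice of $X_t$ implies $g_t\le|e_t(X_t)|+w_ts_t$. Since $\mathbb P(w_t\le2W)=3/4$,
$$\tfrac34g_t\le\mathbb E\big[|e_t(X_t)|+2Ws_t\mid\mathcal F_{t-1}\big].$$
By (10) and (2), $\mathbb E\sum_tg_t=O(WL\sqrt{kT})$.

**Error at the best arm.** Apply Lemma 1 to the single feature $\mathbf 1\{x=x_*\}$, whose squared widths sum to at most $L$. Let $a$ be the resulting $\max_ta_t$, and put $H=\sum_{i:\,X_i=x_*}s_i^2|\varepsilon_i''|$. Then
$$h_t\le au_t+H,\qquad \mathbb Ea^2\le5LW^2,\qquad \mathbb EH\le\psi L.$$

Suppose $h_t>g_t$, an event in $\mathcal F_{t-1}$. Comparing the indices of $X_t$ and $x_*$ gives $w_ts_t\ge w_tu_t-2h_t$. Thus $s_t\ge u_t/2$ whenever $w_t\ge4h_t/u_t$. The Pareto tail then gives
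$$u_t\le2m_t\max\{1,\ 4h_t/(Wu_t)\}.$$
If also $h_t>2H$, then $h_t\le2au_t$. So in all cases
$$h_t\le g_t+2H+4m_ta(1+8a/W).$$

On the event $\sum_tm_t^2\le4\Gamma$ we have $\sum_tm_t\le2\sqrt{kTL}$. The expected sum of the $h_t$ on this event is therefore $O(WL^{3/2}\sqrt{kT})$. By Lemma 2, the complementary event contributes at most $2D$ to the regret. Substituting $W$ proves the theorem. ∎

## E Proof of Theorem 7

If $R>b$, then $R^pb^{1-p}+D^2/b\ge2D$, and the bound is trivial. Otherwise put $n=\min\{T,\lfloor(b/R)^p\rfloor\}\ge1$, so that $Rn^{1/p}\le b$.

**The first $n$ rounds.** We may take
$$N_+(z)=b^2\Gamma L/z^2,\qquad N_-(z)=\min\{n,\ b^2\Gamma/z^2\}.$$
Then $A(N_+)\le b\sqrt{\Gamma L}$ and $B_{\kappa_n}(N_-)\ge\min\{\kappa_n\sqrt n,\ b\sqrt\Gamma\}$. Theorem 1 at horizon $n$ gives
$$\mathcal R(n)=O\big(b\Gamma L+\kappa_n\sqrt{n\Gamma}+n\kappa_n^2/b\big)=O\big(b\Gamma L+n\rho D^2/b\big).\tag{11}$$
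The second step uses $n\kappa_n^2\le n\rho D^2+\Gamma b^2$ and the arithmetic–geometric mean inequality. If $n=T$, we are done.

**Later rounds.** We now compare with the arms already pulled, rather than with $x_*$. Let $j<t\le j'\le\min\{2j,T\}$. By Cauchy–Schwarz,
$$\Big|\frac1j\sum_{i\le j}(\hat f_{t-1}-f^*)(X_i)\Big|\le\frac{\beta_t}{\sqrt j}.$$
Since $w_t\ge0$, the index of $X_t$ is at least $\frac1j\sum_{i\le j}\hat f_{t-1}(X_i)$. Therefore
$$r_t\le\frac1j\sum_{i\le j}r_i+\frac{\beta_t}{\sqrt j}+\beta_ts_t+\min\{2D,w_ts_t\}.$$
Sum over $j<t\le j'$ and apply Lemmas 1 and 3 at horizon $j'$. This gives
$$\frac{\mathcal R(j')}{j'}\le\frac{\mathcal R(j)}j+O\left(D\sqrt{\frac{\rho\Gamma}j}+\Gamma Rj^{1/p-1}+\frac{b\Gamma L}j\right).$$

Use this for $j=n,2n,4n,\dots$ until the horizon reaches $T$. The first and third error terms form geometric series. The second is at most $\Gamma b/n$ in each of the $O(L)$ steps. Also, $D\sqrt{\rho\Gamma/n}\le\rho D^2/b+\Gamma b/n$. With (11),
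$$\mathcal R(T)/T=O\big(b\Gamma L/n+\rho D^2/b\big).$$
Finally, $n\ge(b/R)^p/2$, which proves the theorem. ∎

## F Proof of Theorem 8

### F.1 Upper bound

Let $u_t$ now be the width of the best arm in $\mathcal X_t$. Everything in Appendix A remains valid. Put $\beta=\max_t\beta_t$.

Applying (5) with $z=3\beta_t+W$ gives $\beta_tu_t\le(3\beta_t+W)^2m_t/W$. Combine this with (4), Lemmas 1–3 and the trivial bound $2T$. With $\lambda^2=T^{-\zeta}=1/(W\sqrt T)$, we obtain
$$\mathcal R(T)=\tilde O\big(T^\zeta+T\,\mathbb E\min\{1,\lambda^2\beta^2\}\big).$$
By (6),
$$\min\{1,\lambda^2\beta^2\}\le2\lambda^2\max_ta_t^2+2\lambda\sum_is_i|\varepsilon_i''|.$$
Choose $\eta=\sqrt T/\lambda$. By Lemma 1, the right side has expectation $\tilde O(\lambda^2+\lambda^pT^{1-p/2})$. This is $\tilde O(T^{\zeta-1})$, because $\zeta\ge1/2$ and $\zeta(2+p)=4-p$.

### F.2 Lower bound

Use $K(x,x')=xx'$ on $[0,1]$. Put $z=T^{\zeta/2}$ and $N=\sum_t\mathbb P(w_t\ge z)$. If $N\ge z^2/2$, Section C.2 gives regret at least $T^\zeta/8$.

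Otherwise set
$$\theta=1,\quad n=\lceil z^2\rceil,\quad T_1=\lfloor T/2\rfloor,\quad\delta=\sqrt{n/T_1},\quad G=4n/\delta.$$
For large $T$ we have $\delta\le1$. In the first $T_1$ rounds, offer only the arm $\delta$. Let its noise be $\pm G$ with probability $G^{-p}/2$ each, and zero otherwise. Afterwards, offer $\{0,1\}$ without noise.

We have $T_1G^{-p}=\Theta(T^{\zeta-1})=o(1)$. So with probability $\Omega(T^{\zeta-1})$ there is exactly one outlier, and it is negative. On this event, after $j$ pulls of arm 1,
$$\sum_iX_iY_i=j-3n,\qquad\overline V=1+n+j.$$
For $j\le n$, another pull of arm 1 requires $w_t\ge2n/\sqrt{2n+1}\ge z$.

The weights are independent of the noise, and $N<n/2$. With probability at least $1/2$, at most $n$ of them reach $z$. Arm 1 is then pulled at most $n$ times. The expected regret is at least $(T/2-n)\cdot\Omega(T^{\zeta-1})=\Omega(T^\zeta)$. ∎
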